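\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Minimax bias bounds and limits of unbiased estimation for\\ stationary vector autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the bias can be reduced when a stationary Gaussian first order vector autoregression, with unknown mean and noise covariance, is identified from one record of length $N$. In every dimension $d\geq2$ and for every $N$, no entry of the transition matrix or of the impulse response has an unbiased estimator. We then quantify this. Over power-bounded stable systems with well-conditioned noise, every estimator of an impulse response entry at horizon $h\leq N$ whose mean square error is at most polynomial in $N$ has worst-case bias of order at least $h/(N\log^2N)$, and the order $h/N$ is attainable. Both conclusions persist with up to $d/2$ independent records, whereas $d+3$ records allow zero bias. For one sufficiently long record, a finite linear combination of impulse response entries has an unbiased estimator if and only if it depends only on the poles. The proofs continue the likelihood to complex systems that have a pole at one and a finite stationary covariance.
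\end{abstract}

\section{Introduction}
\label{sec:intro}

Autoregressive models are a standard description of dynamical systems in signal processing, control and econometrics, and their coefficients are usually fitted by least squares. For the scalar first order process, Gonz\'alez and Rojas \cite{gr} bounded the finite-sample mean square error of this method and compared their result with the Cram\'er--Rao bound.

That benchmark concerns unbiased estimators, whereas least squares is biased, as has been known since \cite{hurwicz}. Its bias, of order $1/N$, matters in its own right: it survives averaging over experiments, and it accumulates in the forecasts and impulse responses of persistent systems. Many corrections have therefore been proposed, and they improve the order of the bias at each fixed stable system. It is natural to ask whether some estimator removes the bias altogether, or at least improves its order uniformly over stable systems.

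We answer both questions for the stationary Gaussian first order model of dimension $d$, with unknown transition matrix $A$ and unknown noise covariance. Our contributions are the following.

\begin{itemize}
\item If the mean is unknown and $M\leq d/2$ independent records are observed, then no entry of $A$, or of any power $A^h$, has an unbiased estimator, however long the records are. This covers a single record in every dimension $d\geq2$. If the mean is known, the same holds for $M\leq d/2-1$.

\item In the same cases, and for $h\leq N$, the smallest worst-case bias for an entry of $A^h$ lies between the orders $h/(N\log^2N)$ and $h/N$. The worst case is over power-bounded stable systems with well-conditioned noise, and the estimator may have any polynomially bounded mean square error. Thus no correction can gain a power of $N$ uniformly.

\item The poles are an exception. In every dimension, $\tr A^h$ has an unbiased estimator from one sufficiently long record, and if the mean is known, so does every symmetric polynomial of the poles. In the cases above, combinations of traces are the only linear functionals of the impulse response that have one.

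\item With $d+3$ records, all entries of $A^h$, $h\leq N$, have unbiased estimators. The number of records needed for unbiased identification is therefore of order $d$, regardless of their length.
\end{itemize}

Section \ref{sec:prior} reviews earlier work, and Section \ref{sec:problem} sets up the model. Section \ref{sec:prelim} introduces complex parameters and the identity behind our negative results. Non-existence is proved in Section \ref{sec:none}, the bias bounds in Section \ref{sec:bounds}, and the positive results in Section \ref{sec:poles}. Section \ref{sec:conclusions} concludes, and two technical facts are proved in Section \ref{sec:supp}.

\section{Relation to prior work}
\label{sec:prior}

The leading term of the least squares bias was computed in \cite{mp} for scalar processes and in \cite{np,pope} for vector processes. Its growth with the dimension under unit roots was studied in \cite{aht}. Remedies include the bootstrap \cite{kilian}, median-unbiased estimation \cite{andrews}, and estimators trained by simulation \cite{mms}. Closest to our question is \cite{mw}, where nearly unbiased estimators of the scalar coefficient with nearly minimal risk are computed numerically. We are not aware of a published non-existence theorem, or of a bias bound valid for all estimators, in the stationary vector model.

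Non-existence of unbiased estimators is often traced to a singular parameter value \cite{lb}, a non-differentiable target \cite{hp}, or a constraint on the estimate \cite{sls}. Our model is regular at every parameter value, the target is a polynomial, and the estimate is unconstrained. In the absence of an unbiased estimator, it is known under general conditions that the variance diverges as the bias tends to zero \cite{ds}. Quantitative trade-offs for nonparametric and high-dimensional models are given in \cite{dsh}. A transition at a number of records of order $d$ was found for the prediction risk in \cite{tfs}.

Several of our ingredients are borrowed. Analytic continuation in the parameters of an exponential family is a method of Linnik \cite{linnik}, and interpolation inequalities for analytic functions have given statistical lower bounds in, for example, \cite{psw}. The confounding of an unknown mean with an additive constant in the autocovariances is familiar in time series analysis (cf.\ \cite{percival}). Regressing an observation on its neighbors to obtain exact distributions goes back to Ogawara \cite{ogawara} and to Besag's coding method \cite{besag}. Finally, we control likelihood ratios with the decoupling inequality \cite{dlp} on which \cite{gr} is based.

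\section{Problem formulation}
\label{sec:problem}

Let $\{x_t\}$ be the stationary $\mathbb{R}^d$-valued process
\begin{equation}
\label{model}
x_t-\mu=A(x_{t-1}-\mu)+e_t,
\end{equation}
where the $e_t$ are independent $\mathcal{N}(0,\Sigma)$ vectors, $\Sigma\succ0$, and the eigenvalues of $A$ (the poles) lie in the open unit disc. Both $A$ and $\Sigma$ are unknown. The impulse response at horizon $h\geq1$ is $A^h$. The data consist of $M\geq1$ independent records $(x_0,\dots,x_N)$, with $N\geq1$. We treat two cases together by setting
\begin{equation}
n:=\begin{cases}M&\text{if $\mu$ is unknown,}\\ M+1&\text{if $\mu$ is known, in which case we take $\mu=0$.}\end{cases}\notag
\end{equation}

It is convenient to use the stationary covariance $\Gamma$ as a parameter, so that $\Sigma=\Gamma-A\Gamma A^\top$. The admissible pairs $(A,\Gamma)$ are those with $\Gamma\succ0$ and $\Sigma\succ0$. They form an open set, which is connected because $A$ can be shrunk to zero. One record has mean $\mathbf{1}\otimes\mu$ and covariance $\bR(A,\Gamma)$, the symmetric matrix whose block $(t,s)$ is $A^{t-s}\Gamma$ for $t\geq s$.

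An estimator is a real Borel function $T$ of the data. For a real polynomial $g$ in the entries of $A$, we ask whether the bias $\E[T]-g(A)$ can vanish and, if it cannot, how small it can be. We call $g$ \emph{spectral} if $g(XAX^{-1})=g(A)$ for all $A$ and all invertible $X$. Equivalently, $g$ is a symmetric polynomial of the poles, or a polynomial in $\tr A,\dots,\tr A^d$.

Throughout, $\|\cdot\|$ is the operator norm, $\ii$ is the imaginary unit, and $\top$ denotes transposition without conjugation.

\section{Preliminaries: Autoregressions with complex parameters}
\label{sec:prelim}

We keep the data real and let the parameters become complex.

\begin{definition}[Complex Gaussian density]
For $\nu\in\mathbb{C}^k$ and a complex symmetric $k\times k$ matrix $\bR$ with $\re\bR\succ0$, let
\begin{equation}
\label{density}
p(x;\nu,\bR):=\frac{1}{(2\pi)^k}\int_{\mathbb{R}^k}e^{\ii\omega^\top(\nu-x)-\frac12\omega^\top\bR\omega}\,d\omega
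=\frac{e^{-\frac12(x-\nu)^\top\bR^{-1}(x-\nu)}}{\det(2\pi\bR)^{1/2}},\qquad x\in\mathbb{R}^k,
\end{equation}
where the square root is continued from the real positive definite matrices.
\end{definition}

This function integrates to one and is holomorphic in $(\nu,\bR)$. Since $\re(\bR^{-1})=\bR^{-1}(\re\bR)(\bR^{-1})^*\succ0$, it has Gaussian decay in $x$, locally uniformly in the parameters.

Let $\Omega$ be the open set of complex pairs $(A,\Gamma)$, with $\Gamma$ symmetric, such that $\re\bR(A,\Gamma)\succ0$. For $(A,\Gamma)\in\Omega$ and $\mu\in\mathbb{C}^d$, we write $f_{A,\Gamma,\mu}$ for the product of $p(\cdot\,;\mathbf{1}\otimes\mu,\bR(A,\Gamma))$ over the $M$ records. At admissible real parameters, this is the density of the data.

\begin{definition}[The operator $\cD$]
Let $S$ be a symmetric $n\times n$ matrix variable and $m$ a variable in $\mathbb{C}^n$. Let $\partial_S$ be the matrix with entries $\frac12(1+\delta_{jk})\,\partial/\partial S_{jk}$. We denote by $\cD$ the operator
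\begin{equation}
\frac{1}{2^nM}\det\begin{bmatrix}M&\partial_m^\top\\ \partial_m&2\partial_S\end{bmatrix}\quad\text{if $\mu$ is unknown},\qquad\quad \det\partial_S\quad\text{if $\mu$ is known},\notag
\end{equation}
followed by evaluation at $S=0$, $m=0$. When $\mu$ is known, $m$ is held at zero.
\end{definition}

In both cases, $\cD$ acts as $\det\partial_S|_{S=0}$ on functions that do not depend on $m$. We use three known results.

\begin{proposition}
\label{known}
\textnormal{(i) (Cayley identity \cite{css})} For a symmetric $n\times n$ matrix variable $S$,
\begin{equation}
\det(\partial_S)(\det S)^s=s\left(s+\tfrac12\right)\cdots\left(s+\tfrac{n-1}{2}\right)(\det S)^{s-1}.\notag
\end{equation}

\textnormal{(ii) (Gaussian case of \cite[Corollary 3.1]{dlp})} If the $w_t$ are adapted standard Gaussian vectors, each independent of the past, and the real vectors $v_t$ are predictable, then
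\begin{equation}
\E\exp\Big\{\sum_{t=1}^Nw_t^\top v_t\Big\}\leq\Big(\E\exp\Big\{2\sum_{t=1}^N|v_t|^2\Big\}\Big)^{1/2}.\notag
\end{equation}

\textnormal{(iii) (Two-constants theorem \cite{ransford})} Let $r>1$, and let $F$ be holomorphic near the half-disc $\{|b|\leq r,\ \operatorname{Im}b\geq0\}$. If $|F|\leq F_0$ on the diameter and $|F|\leq F_1$ on the arc, then $|F(\ii)|\leq F_0^{1-\alpha}F_1^{\alpha}$, where $\alpha=\frac4\pi\arctan\frac1r$ is the harmonic measure of the arc at $\ii$.
\end{proposition}

For a symmetric matrix $G$, put $Z(S):=S(I+GS)^{-1}=S-SGS+\cdots$, which is also symmetric. Take $G$ invertible, apply (i) at the point $G^{-1}$, and differentiate at $s=0$. This gives $\cD\log\det(I+GS)=c_n\det G$, where $c_n:=(n-1)!/2^{n-1}$. Both sides are polynomials in $G$, so this holds for all symmetric $G$. Differentiating with respect to $G$, we obtain the entrywise identity
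\begin{equation}
\label{DZ}
\cD Z(S)=c_n\adj G,
\end{equation}
where $\adj G$ is the adjugate, equal to $1$ if $n=1$.

The next proposition is the key step. A system with a pole at one can absorb a constant added to all its autocovariances, and this forces a linear relation among the densities.

\begin{proposition}
\label{key}
Let $(A,\Gamma)\in\Omega$, and let $U\in\mathbb{C}^{d\times n}$ satisfy $U^\top A=U^\top$. Put $V=\Gamma U$ and $G=U^\top\Gamma U$, and for small $S$ define
\begin{equation}
\label{shift}
\Gamma_S:=\Gamma+VSV^\top,\qquad A_S:=A+(I-A)V\,Z(S)\,U^\top.
\end{equation}
Then
\begin{equation}
\label{absorb}
A_S^k\Gamma_S=A^k\Gamma+VSV^\top\quad\text{for all }k\geq0,
\end{equation}
and $\cD f_{A_S,\Gamma_S,\mu+Vm}(x)=0$ for every value $x$ of the data.
\end{proposition}

\begin{proof}
Equation \eqref{absorb} holds for $k=0$. Since $U^\top(A^k\Gamma+VSV^\top)=(I+GS)V^\top$,
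\begin{equation}
A_S(A^k\Gamma+VSV^\top)=A^{k+1}\Gamma+AVSV^\top+(I-A)VSV^\top,\notag
\end{equation}
and \eqref{absorb} follows by induction. Hence $\bR(A_S,\Gamma_S)=\bR(A,\Gamma)+\mathbf{1}\mathbf{1}^\top\otimes VSV^\top$.

Write $f_{A_S,\Gamma_S,\mu+Vm}$ as a Fourier integral using \eqref{density}, with frequency variables $\omega_{l,0},\dots,\omega_{l,N}\in\mathbb{R}^d$ for record $l$. The integrand depends on $(S,m)$ only through the factor
\begin{equation}
\exp\Big\{\sum_{l=1}^M\big(m^\top\zeta_l+\tfrac12\zeta_l^\top S\zeta_l\big)\Big\},\qquad \zeta_l:=\ii V^\top\sum_{t=0}^N\omega_{l,t}.\notag
\end{equation}
Gaussian decay allows us to differentiate under the integral. Up to a constant, $\cD$ replaces this factor by
\begin{equation}
\det\sum_{l=1}^M\begin{bmatrix}1\\ \zeta_l\end{bmatrix}\begin{bmatrix}1\\ \zeta_l\end{bmatrix}^\top\quad\text{if $\mu$ is unknown},\qquad\quad \det\sum_{l=1}^M\zeta_l\zeta_l^\top\quad\text{if $\mu$ is known}.\notag
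\end{equation}
In each case the matrix has size $M+1$ and rank at most $M$, so its determinant is zero.
\end{proof}

\section{Non-existence of unbiased estimators}
\label{sec:none}

Our first theorem restricts the polynomials that can be estimated without bias. It needs no assumption on the variance, and it applies even if unbiasedness is required only locally.

\begin{theorem}
\label{thm1}
Consider the process \eqref{model}, with $d\geq2n$ and any $N\geq1$. Let $T$ have a finite mean at every admissible parameter value, and suppose that $\E[T]=g(A)$ on a non-empty open set of parameter values, where $g$ is a polynomial. Then
\begin{equation}
\label{invariance}
g(XAX^{-1})=g(A)\quad\text{whenever $X$ is invertible and }\rank(A-I)\leq d-n.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $g(A)=\sum_{h=1}^H\tr(C_hA^h)$, then every $C_h$ is a multiple of the identity. Thus no entry of any $A^h$, $h\geq1$, has an unbiased estimator.
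\item[(b)] If $\deg g\leq d-n$, or if $n=1$ and $g$ is homogeneous, then $g$ is spectral.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: continuation.} Taking $A=0$, $\mu=0$ and $\Gamma$ a large multiple of $I$ shows that $T(x)e^{-\delta|x|^2}$ is integrable for all $\delta>0$. Therefore $\int Tf_{A,\Gamma,\mu}$ is holomorphic on $\Omega\times\mathbb{C}^d$. Let $\Omega_0$ be the connected component of $\Omega$ that contains the admissible real pairs. A holomorphic function on a connected open set is determined by its values on an open set of real points. Hence
\begin{equation}
\label{continued}
\int Tf_{A,\Gamma,\mu}=g(A)\quad\text{for all }(A,\Gamma)\in\Omega_0,
\end{equation}
where $\mu\in\mathbb{C}^d$ is arbitrary if the mean is unknown, and $\mu=0$ otherwise.

\emph{Step 2: $\Omega_0$ contains a system with $n$ poles at one.} Define the $2n\times2n$ matrix $J$ and the $d\times d$ matrix $\Pi$ by
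\begin{equation}
\label{J}
J:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad \Pi:=\begin{bmatrix}\frac12(I+\ii J)&0\\0&0\end{bmatrix}.
\end{equation}
Then $\Pi$ and $\Pi^\top$ are Hermitian projectors of rank $n$, and $\Pi\Pi^\top=0$. For $\lambda\in[0,1]$, let $L$ be the lower triangular matrix with entries $\lambda^{t-s}$, $0\leq s\leq t\leq N$. We have
\begin{equation}
\bR(\lambda\Pi,I)=L\otimes\Pi+L^\top\otimes\Pi^\top+I\otimes(I-\Pi-\Pi^\top).\notag
\end{equation}
The real part of a complex symmetric matrix is its Hermitian part. Since $L+L^\top=I+[\lambda^{|t-s|}]_{t,s}\succeq I$,
\begin{equation}
\re\bR(\lambda\Pi,I)=\tfrac12(L+L^\top)\otimes(\Pi+\Pi^\top)+I\otimes(I-\Pi-\Pi^\top)\succeq\tfrac12I.\notag
\end{equation}
This path starts at the admissible pair $(0,I)$, so $(\Pi,I)\in\Omega_0$.

\emph{Step 3: a differential equation for $g$.} Let $(A,\Gamma)\in\Omega_0$ and $U^\top A=U^\top$. We evaluate \eqref{continued} at $(A_S,\Gamma_S,\mu+Vm)$ and apply $\cD$ under the integral. Proposition \ref{key} gives
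\begin{equation}
\label{pde}
\cD\,g\big(A+YZ(S)U^\top\big)=0,\qquad Y:=(I-A)\Gamma U.
\end{equation}
The left side is a polynomial in $(A,U,\Gamma)$. Substitute $A=X\Lambda X^{-1}$, where $\Lambda=\operatorname{diag}(I_n,\Lambda_2)$ is diagonal, and let $U^\top$ be the first $n$ rows of $X^{-1}$. The result is holomorphic in $(X,\Lambda_2,\Gamma)$, with $X$ in the connected group $\mathrm{GL}_d(\mathbb{C})$. By Step 2 it vanishes near a point that represents $(\Pi,I)$. Thus \eqref{pde} holds for all $X$, $\Lambda_2$ and $\Gamma$.

Now write $\Gamma=X\Gamma'X^\top$ and partition $\Gamma'$ like $\Lambda$. Then
\begin{equation}
G=\Gamma'_{11},\qquad Y=X\begin{bmatrix}0\\(I-\Lambda_2)\Gamma'_{21}\end{bmatrix},\notag
\end{equation}
so $G$ can be varied freely while $A$, $U$ and $Y$ stay fixed. Expand $g(A+YZU^\top)$ into homogeneous parts in the symmetric matrix $Z$. The operator $\cD$ retains only the terms of degree $n$ in $S$. Hence the part of degree $k$ in $Z$, $1\leq k\leq n$, contributes to \eqref{pde} a homogeneous polynomial of degree $n-k$ in $G$, and the other parts contribute nothing. Each contribution must therefore vanish separately.

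Write the linear part as $\tr(FZ)$, with $F$ symmetric. By \eqref{DZ}, $\tr(F\adj G)=0$ for all symmetric $G$, so $F=0$. Taking the direction $Z=I$, we conclude that the derivative of $g$ at $A$ vanishes in every direction
\begin{equation}
\label{direction}
YU^\top=X\begin{bmatrix}0&0\\(I-\Lambda_2)\Gamma'_{21}&0\end{bmatrix}X^{-1},\qquad \Gamma'_{21}\in\mathbb{C}^{(d-n)\times n}.
\end{equation}

\emph{Step 4: invariance.} Fix $\Lambda$ and let $\varphi(X):=g(X\Lambda X^{-1})$. Any variation of the first $n$ columns of $X$ has the form $X\Delta$, where the last $d-n$ columns of $\Delta$ are zero. To first order it changes $A$ by $X(\Delta\Lambda-\Lambda\Delta)X^{-1}$, which is \eqref{direction} with $\Gamma'_{21}=\Delta_{21}$. In particular, $\partial\varphi/\partial X_{11}=0$.

Write $\varphi=P/(\det X)^k$, with $P$ a polynomial and $k\geq0$ minimal. Then
\begin{equation}
\det X\,\frac{\partial P}{\partial X_{11}}=kP\,\frac{\partial\det X}{\partial X_{11}}.\notag
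\end{equation}
If $k>0$, the irreducible polynomial $\det X$ would divide $P$, contrary to minimality. So $\varphi$ is a polynomial. It is homogeneous of degree zero, and hence constant. This proves \eqref{invariance} for diagonalizable $A$. Such matrices are dense among those with $\rank(A-I)\leq d-n$, so \eqref{invariance} follows.

\emph{Step 5: consequences.} For (a), take $A=I+(\lambda-1)wu^\top$ with $u^\top w=1$. For fixed $\lambda$ these matrices are all similar, and $\rank(A-I)\leq1\leq d-n$. By \eqref{invariance}, $\sum_h(\lambda^h-1)u^\top C_hw$ does not depend on $(u,w)$. As $\lambda$ is arbitrary, each $u^\top C_hw$ is constant on $\{u^\top w=1\}$, so $C_h$ is a multiple of $I$.

For (b), fix $X$. The polynomial $B\mapsto g(I+XBX^{-1})-g(I+B)$ vanishes whenever $B$ has at most $d-n$ non-zero rows. If $\deg g\leq d-n$, each of its monomials involves at most $d-n$ rows, so it is identically zero. If $n=1$ and $g$ is homogeneous, then \eqref{invariance} extends by scaling to all matrices with a non-zero eigenvalue, and by continuity to all matrices.
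\end{proof}

The mechanism is easiest to see for $d=2$, one record and an unknown mean. Let $u=(1,\ii)^\top$. Adding a random level with formal covariance $suu^\top$ to the system $(\Pi,I)$ gives the system $(\Pi+suu^\top,I+suu^\top)$. The level only changes the mean, so it cannot move the expectation of an unbiased estimator of $A$, and yet $A$ has moved.

Complex parameters are essential to this argument. In Proposition \ref{key} we have $U^\top\Sigma U=0$ and $(I-A)V=\Sigma U$. For real $U$ and $\Sigma\succeq0$, the first equation forces $\Sigma U=0$, and $A$ does not move. Over $\mathbb{C}$, a non-singular quadratic form vanishes on subspaces of dimension up to $d/2$, which explains the condition $d\geq2n$.

\section{Bounds on the worst-case bias}
\label{sec:bounds}

Theorem \ref{thm1} leaves open that the bias could be made negligibly small. We now show that, uniformly in the system, its order cannot be improved by more than a logarithmic factor at a polynomial cost in variance. Let $\cP$ be the set of admissible parameters with
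\begin{equation}
\|A^k\|\leq2\ \text{ for all }k\geq1,\qquad \tfrac12I\preceq\Sigma\preceq2I.\notag
\end{equation}
For an estimator $T$ of $g(A)$, define
\begin{equation}
\beta(T):=\sup_{\cP}\big|\E[T]-g(A)\big|,\qquad \varrho(T):=\sup_{\cP}\big(\E[(T-g(A))^2]\big)^{1/2}.\notag
\end{equation}

\begin{theorem}
\label{thm2}
Consider the process \eqref{model} with $d\geq2n$. Let $1\leq h\leq N$, and let $g(A)$ be any entry of $A^h$. There is $c>0$, depending only on $M$, such that every estimator with $\varrho(T)<\infty$ satisfies
\begin{equation}
\label{lower}
\beta(T)\geq\frac{c\,h}{N\left[4+\log\left(1+N\varrho(T)/h\right)\right]^2}.
\end{equation}
Furthermore, there is an estimator that uses one record and satisfies
\begin{equation}
\label{upper}
\beta(T)\leq\frac{512(3d+5)h}{N},\qquad \varrho(T)\leq128+12\sqrt{dh}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, we join real systems to those of Proposition \ref{key} along one complex variable, which is a speed of rotation. Constants $C$ and $c$ depend only on $M$ and may change from line to line.

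\emph{Step 1: a family of systems.} We may assume that $d=2n$. Indeed, choose $2n$ coordinates that include the row and the column of the entry, let the other coordinates be independent standard white noise, and integrate them out of $T$. This preserves the bias and does not increase the mean square error. Write $g(A)=(A^h)_{jk}$, and set
\begin{equation}
r:=4+\log\left(1+\frac{N\varrho(T)}{h}\right),\qquad \varepsilon:=\frac{\tau^2}{Nr^2},\notag
\end{equation}
where $\tau\in(0,\frac12]$ is a small constant depending only on $M$. We multiply the data by $\sqrt\varepsilon$, so that the noise condition in $\cP$ becomes $\frac\varepsilon2I\preceq\Sigma\preceq2\varepsilon I$.

Let $\mathcal{O}$ be the set of real pairs $(\Gamma,\mu)$ with $I\prec\Gamma\prec2I$ and $|\mu|<1$. If the mean is known, the variable $\mu$ is omitted. With $J$ as in \eqref{J}, define for $b\in\mathbb{C}$
\begin{equation}
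\label{family}
Q_b:=\tfrac12(I+bJ),\qquad A_b:=I-\varepsilon Q_b\Gamma^{-1},\qquad \Sigma_b:=\Gamma-A_b\Gamma A_b^\top=\varepsilon\big(I-\varepsilon Q_b\Gamma^{-1}Q_b^\top\big).
\end{equation}
For $|b|\leq r+1$ we have $\|Q_b\|\leq r$, and hence
\begin{equation}
\label{small}
\|A_b-I\|\leq\varepsilon r\leq1/N,\qquad \|\Sigma_b/\varepsilon-I\|\leq\tau^2/N.
\end{equation}
If such a $b$ is real, then $\Sigma_b\succ0$, so $\|\Gamma^{-1/2}A_b\Gamma^{1/2}\|<1$ and all powers of $A_b$ have norm at most $\sqrt2$. These real systems therefore belong to $\cP$. Write $f_b:=f_{A_b,\Gamma,\mu}$. Fact \ref{fact1} in Section \ref{sec:supp} shows that, for $\tau$ small enough,
\begin{equation}
\label{chi}
(A_b,\Gamma)\in\Omega\quad\text{and}\quad\int\frac{|f_b|^2}{f_0}\leq C\qquad\text{for all }|b|\leq r+1,\ (\Gamma,\mu)\in\mathcal{O}.
\end{equation}

\emph{Step 2: the relation at $b=\ii$.} The matrix $U:=\begin{bmatrix}I_n&-\ii I_n\end{bmatrix}^\top$ satisfies $U^\top Q_\ii=0$ and $Q_\ii U=U$. Thus $U^\top A_\ii=U^\top$ for every $\Gamma$. For a holomorphic function $\phi$ of $(\Gamma,\mu)$, put
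\begin{equation}
(\mathcal{L}\phi)(\Gamma,\mu):=\cD\,\phi\big(\Gamma+\Gamma USU^\top\Gamma,\ \mu+\Gamma Um\big).\notag
\end{equation}
By the chain rule, $\mathcal{L}$ is a linear differential operator on $\mathcal{O}$ with polynomial coefficients. It annihilates constants and does not depend on $N$ or $\varepsilon$.

By \eqref{absorb}, the deformation \eqref{shift} preserves $(I-A)\Gamma=\varepsilon Q_\ii$. It therefore stays in the family \eqref{family} with $b=\ii$, and it changes $A_\ii$ by $\varepsilon UZ(S)U^\top$. Proposition \ref{key} and \eqref{DZ} now give
\begin{equation}
\label{Lrel}
\mathcal{L}f_\ii(x)=0\ \text{ for every }x,\qquad \mathcal{L}A_\ii=\varepsilon c_nU\adj(G)U^\top.
\end{equation}
Here $G=\Gamma_{11}-\Gamma_{22}-\ii(\Gamma_{12}+\Gamma_{21})$ ranges over an open set of complex symmetric matrices. Each entry of $U\adj(G)U^\top$ is a non-zero multiple of an entry of $\adj G$, so it does not vanish identically on $\mathcal{O}$. We can thus fix a smooth complex function $\psi$, compactly supported in $\mathcal{O}$ and independent of $N$, $h$, $\tau$ and $T$, such that
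\begin{equation}
\int_{\mathcal{O}}\psi\,c_n\big(U\adj(G)U^\top\big)_{jk}=1.\notag
\end{equation}
Let $\kappa$ be the bounded function obtained by applying the formal transpose of $\mathcal{L}$ to $\psi$. Integrating by parts and using \eqref{Lrel}, we find that
\begin{equation}
\label{kappa}
\int_{\mathcal{O}}\kappa\,f_\ii(x)=0\ \text{ for every }x,\qquad \int_{\mathcal{O}}\kappa=0,\qquad \int_{\mathcal{O}}\kappa\,(A_\ii)_{jk}=\varepsilon.
\end{equation}

\emph{Step 3: three bounds on an averaged bias.} Define
\begin{equation}
F(b):=\int_{\mathcal{O}}\kappa\left(\int Tf_b-g(A_b)\right).\notag
\end{equation}
For real $b\in[-r,r]$, the expression in parentheses is the bias at a point of $\cP$, so
\begin{equation}
\label{b1}
|F(b)|\leq C\beta(T).
\end{equation}
For complex $b$, we write that expression as $\int(T-g(A_0))f_b+g(A_0)-g(A_b)$. The integral is absolutely bounded by $C\varrho(T)$, by the Cauchy--Schwarz inequality and \eqref{chi}. Also, \eqref{small} gives $\|A_b^h-I\|\leq2h/N$. Hence
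\begin{equation}
\label{b2}
|F(b)|\leq C\big(\varrho(T)+h/N\big),\qquad |b|\leq r+1.
\end{equation}
The integrands are holomorphic in $b$ and have uniformly bounded $L^1$ norms, so $F$ is holomorphic on $|b|<r+1$.

At $b=\ii$, the term containing $T$ vanishes, by \eqref{kappa} and Fubini's theorem. Moreover $\|A_\ii-I\|\leq\varepsilon$ and $h\varepsilon\leq\tau^2$, so $\|A_\ii^h-I-h(A_\ii-I)\|\leq(h\varepsilon)^2$. By \eqref{kappa} again, for $\tau$ small enough,
\begin{equation}
\label{b3}
|F(\ii)|\geq h\varepsilon-C(h\varepsilon)^2\geq h\varepsilon/2.
\end{equation}

\emph{Step 4: interpolation.} Proposition \ref{known}(iii) and \eqref{b1}--\eqref{b3} give
\begin{equation}
h\varepsilon\leq C\beta(T)^{1-\alpha}\big(\varrho(T)+h/N\big)^{\alpha},\qquad \alpha\leq2/r\leq1/2.\notag
\end{equation}
By the definitions of $r$ and $\varepsilon$, we have $\varrho(T)+h/N=h\varepsilon\,r^2e^{r-4}/\tau^2$. Since $\alpha/(1-\alpha)\leq4/r$,
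\begin{equation}
\beta(T)\geq c\,h\varepsilon\left(r^2e^{r-4}/\tau^2\right)^{-4/r}.\notag
\end{equation}
The last factor is bounded below uniformly in $r\geq4$. This proves \eqref{lower}.

\emph{Step 5: the upper bound.} We return to the original dimension and scale, and put $q=3d+5$. If $N<4qh$, the estimator $T=0$ satisfies \eqref{upper}. Otherwise let $\ell=\lfloor N/q\rfloor-1$, so that $\ell\geq N/(2q)\geq2h$. We regress $x_{t+h}$ on a constant, $x_t$ and $x_{t+\ell}$ over $q$ disjoint blocks, and let $T$ be the relevant entry of the fitted coefficient $\hat B$ of $x_t$. By Fact \ref{fact2} in Section \ref{sec:supp},
\begin{equation}
\label{bridgebias}
A^h-\E[\hat B]=W_h(A^{\ell-h})^\top W_\ell^{-1}A^{\ell-h}A^h,\qquad W_s:=\sum_{t=0}^{s-1}A^t\Sigma(A^t)^\top.
\end{equation}
On $\cP$ we have $\|W_h\|\leq8h$, and $A^{\ell-h}(A^{\ell-h})^\top\preceq4A^t(A^t)^\top$ for $0\leq t\leq\ell-h$. The latter gives $W_\ell\succeq\frac{\ell}{16}A^{\ell-h}(A^{\ell-h})^\top$. So the norm of \eqref{bridgebias} is at most $8h\cdot(16/\ell)\cdot2\leq512qh/N\leq128$. By Fact \ref{fact2}, the variance of $T$ is at most $8dh\cdot9\cdot2=144dh$. This proves \eqref{upper}.
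\end{proof}

If $\varrho(T)$ grows at most polynomially in $N$, the right side of \eqref{lower} has order at least $h/(N\log^2N)$. For $h=1$, a uniform bias of order $N^{-2}$ would require $\varrho(T)\geq e^{c'\sqrt N}$ for some $c'>0$ and all large $N$. At horizons proportional to $N$, the worst-case bias of uniformly bounded estimators does not even tend to zero. These lower bounds carry over to every model that contains $\cP$, such as autoregressions of higher order or with unspecified noise distribution.

The difficult systems are the persistent ones: by \eqref{small}, they lie within $1/N$ of the identity. This is unavoidable, since \eqref{bridgebias} decays exponentially in $N$ for fixed $h$ and a fixed stable system.

\section{Unbiased estimators for functions of the poles}
\label{sec:poles}

We now show that the exceptions in Theorem \ref{thm1}(a) do occur. Let
\begin{equation}
K_0:=\Sigma^{-1}+A^\top\Sigma^{-1}A,\qquad K_1:=\Sigma^{-1}A,\qquad q:=3d+5,\notag
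\end{equation}
and let $\cF_s$ be generated by $x_0,\dots,x_s$. Fact \ref{fact2} constructs estimators $\hat K_0,\hat K_1$ from the $3q$ observations that follow any time $s$. They are unbiased given $\cF_s$, and their conditional second moments have deterministic bounds. It remains to express the traces linearly in $K_0$ and $K_1$.

\begin{theorem}
\label{thm3}
Consider the process \eqref{model} in any dimension $d\geq1$. Each of the following has an estimator that is unbiased, with finite variance, at all admissible parameter values:
\begin{itemize}
\item[(a)] $\tr A^h$, from one record with $N\geq\max\{h,2\}+3q$, whether or not the mean is known;
\item[(b)] $\prod_{l=1}^k\tr A^{h_l}$, from one record with $N\geq h_1+\dots+h_k+3qk$, if the mean is known;
\item[(c)] every entry of $A^h$, from $M\geq d+3$ records with $N\geq h$, whether or not the mean is known.
\end{itemize}
\end{theorem}

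\begin{proof}
Consider the quadratic form
\begin{equation}
H_h(t):=x_t^\top K_1x_{t+h-1}+x_{t+1}^\top K_1x_{t+h}-x_t^\top K_0x_{t+h}.\notag
\end{equation}
Suppose first that $\mu=0$. Since $K_0A^h=K_1A^{h-1}+A^\top K_1A^h$,
\begin{equation}
\label{trace}
\E[H_h(t)\,|\,\cF_t]=x_t^\top\big(K_1A^{h-1}+A^\top K_1A^h-K_0A^h\big)x_t+\tr(K_1A^{h-1}\Sigma)=\tr A^h.
\end{equation}
By successive conditioning, $H_{h_1}(0)H_{h_2}(h_1)\cdots H_{h_k}(h_1+\dots+h_{k-1})$ has mean $\prod_l\tr A^{h_l}$. Take $k$ consecutive stretches of $3q$ observations after time $h_1+\dots+h_k$. In the $l$-th factor, replace $(K_0,K_1)$ by its estimate from the $l$-th stretch. Conditioning backward from the last stretch shows that the mean is unchanged and that the second moment is finite. This proves (b).

For general $\mu$, let $D:=K_0-K_1-K_1^\top$. Applying \eqref{trace} to the centered process gives $\E[H_h(0)]=\tr A^h-\mu^\top D\mu$. Also $K_0A=K_1+K_1^\top A^2$, so $\E[K_0x_1-K_1x_0-K_1^\top x_2\,|\,x_0]=D\mu$. Therefore
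\begin{equation}
H_h(0)+x_0^\top\big(K_0x_1-K_1x_0-K_1^\top x_2\big)\notag
\end{equation}
has mean $\tr A^h$. Replacing $(K_0,K_1)$ by its estimate from the observations after time $\max\{h,2\}$ proves (a).

For (c), regress $x_h$ on a constant and $x_0$ across the $M$ records. Given the initial states, this is a regression with fixed design and slope $A^h$, so the estimate is unbiased. The centered Gram matrix is Wishart with $M-1\geq d+2$ degrees of freedom. Its inverse has a finite mean, so the variance is finite.
\end{proof}

Theorems \ref{thm1} and \ref{thm3} together give two characterizations when $d\geq2n$. A functional $\sum_{h=1}^H\tr(C_hA^h)$ has an unbiased estimator for some $N$ if and only if it is spectral. If the mean is known, the same is true of every polynomial of degree at most $d-n$.

For one record and an unknown mean, the condition $d\geq2$ is sharp in both Theorem \ref{thm1} and \eqref{lower}. When $d=1$ we have $\E[(x_2-x_0)^2]=2\Sigma$. Hence, for $N\geq26$, the estimator $\frac12(x_2-x_0)^2\hat K_1$, with $\hat K_1$ computed after time $2$, is unbiased for $A$. Its variance is bounded on $\cP$ by Fact \ref{fact2}.

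\section{Conclusions}
\label{sec:conclusions}

For one record of a stationary Gaussian first order autoregression with unknown mean and noise covariance, the scalar case is the only one in which the transition matrix can be estimated without bias. In higher dimension, the best worst-case bias over $\cP$ at horizon $h\leq N$ has order $h/N$ up to a factor $\log^2N$, as long as the mean square error is polynomially bounded. The obstruction concerns the eigenvectors: power sums of the poles have unbiased estimators in every dimension once the record is long enough.

Several questions remain open. We have not closed the logarithmic gap in Theorem \ref{thm2}, nor decided whether $A$ has an unbiased estimator when $d\geq2$, $2n>d$ and $M<d+3$. Our estimators serve to show sharpness, and we make no claim that they are efficient.

\section{Supplementary material}
\label{sec:supp}

Here we prove the two facts used in Theorems \ref{thm2} and \ref{thm3}.

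\begin{fact}[Likelihood ratios along the family]
\label{fact1}
There are $\tau_0>0$ and $C$, depending only on $M$, such that the family \eqref{family} satisfies \eqref{chi} whenever $\tau\leq\tau_0$.
\end{fact}

\begin{proof}
The integral in \eqref{chi} factorizes over the records, so we consider one record. Put $\xi_t=x_t-\mu$. By \eqref{small}, $\re\Sigma_b\succ0$, and we can define
\begin{equation}
\tilde f_b:=p(\xi_0;0,\Gamma)\prod_{t=1}^Np(\xi_t;A_b\xi_{t-1},\Sigma_b).\notag
\end{equation}
We compare this with the law of the random walk $\xi_t=\xi_{t-1}+\sqrt\varepsilon\,w_t$, where $\xi_0\sim\mathcal{N}(0,\Gamma)$ and the $w_t$ are independent standard Gaussian vectors. Let $\E_w$ denote expectation under this law, and let $\Theta_b$ be the ratio of $\tilde f_b$ to its density. With $P:=\varepsilon\Sigma_b^{-1}$ and $a_t:=\sqrt\varepsilon\,Q_b\Gamma^{-1}\xi_{t-1}$,
\begin{equation}
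\log\Theta_b=\frac N2\log\det P-\frac12\sum_{t=1}^N\left(w_t^\top(P-I)w_t+2w_t^\top Pa_t+a_t^\top Pa_t\right).\notag
\end{equation}
Here $\|P-I\|\leq2\tau^2/N$ and $|a_t|^2\leq\tau^2|\xi_{t-1}|^2/N$. Define the predictable vectors $v_t:=-\re(Pa_t)$ and the average
\begin{equation}
\Xi:=1+\frac1N\sum_{t=1}^N\big(|w_t|^2+|\xi_{t-1}|^2\big).\notag
\end{equation}
Then
\begin{equation}
\Big|\log|\Theta_b|-\sum_{t=1}^Nw_t^\top v_t\Big|\leq C\tau^2\Xi,\qquad \sum_{t=1}^N|v_t|^2\leq4\tau^2\Xi.\notag
\end{equation}
By the Cauchy--Schwarz inequality and Proposition \ref{known}(ii), $\E_w|\Theta_b|^s\leq\E_w\exp\{C\tau^2\Xi\}$ for all real $s$ with $|s|\leq4$.

Since $\varepsilon N\leq1$, each pair $(w_t,\xi_{t-1})$ is a centered Gaussian vector of dimension $4n$ with covariance at most $3I$. Jensen's inequality, applied to the average over $t$, shows that $\E_w\exp\{C\tau^2\Xi\}$ is bounded by a constant once $\tau$ is small. Consequently $\tilde f_b$ is integrable, and
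\begin{equation}
\int\frac{|\tilde f_b|^2}{\tilde f_0}=\E_w\big[|\Theta_b|^2\Theta_0^{-1}\big]\leq\big(\E_w|\Theta_b|^4\big)^{1/2}\big(\E_w\Theta_0^{-2}\big)^{1/2}\leq C.\notag
\end{equation}

Finally, the map $\xi\mapsto(\xi_0,\xi_1-A_b\xi_0,\dots,\xi_N-A_b\xi_{N-1})$ has determinant one and transforms $\bR(A_b,\Gamma)$ by congruence into $\operatorname{diag}(\Gamma,\Sigma_b,\dots,\Sigma_b)$. So $\tilde f_b$ is a non-zero constant times $\exp\{-\frac12\xi^\top\bR(A_b,\Gamma)^{-1}\xi\}$. Integrability forces $\re(\bR(A_b,\Gamma)^{-1})\succ0$, which is equivalent to $(A_b,\Gamma)\in\Omega$. The function $\tilde f_b$ and the density \eqref{density} of one record are holomorphic in $b$ and agree for real $b$, so they coincide.
\end{proof}

\begin{fact}[Regression inside blocks]
\label{fact2}
Let $1\leq h<\ell$, $s\geq0$ and $q=3d+5$. Split $x_{s+1},\dots,x_{s+q(\ell+1)}$ into $q$ consecutive blocks $(x_t,\dots,x_{t+\ell})$, and regress $x_{t+h}$ on a constant, $x_t$ and $x_{t+\ell}$ across the blocks. Let $\hat B$ be the fitted coefficient of $x_t$, and let $E$ be the residual sum of squares matrix. With $W_h$ and $W_\ell$ as in \eqref{bridgebias},
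\begin{align}
\E[\hat B\,|\,\cF_s]&=B:=A^h-W_h(A^{\ell-h})^\top W_\ell^{-1}A^\ell,\notag\\
\E\big[\|\hat B-B\|_F^2\,\big|\,\cF_s\big]&\leq\tr(W_h)\,(1+\|A\|)^2\,\|\Sigma^{-1}\|.\notag
\end{align}
If $h=1$ and $\ell=2$, then $\hat K_0:=3E^{-1}$ and $\hat K_1:=\hat K_0\hat B$ are unbiased for $K_0$ and $K_1$ given $\cF_s$. Their conditional second moments are bounded by a continuous function of $(A,\Sigma)\in\mathbb{R}^{d\times d}\times\{\Sigma\succ0\}$.
\end{fact}

\begin{proof}
Condition on $\cF_s$ and on the first and last observation of every block. By the Markov property, the $q$ responses are then independent. Given $x_t$ alone, $x_{t+h}$ and $x_{t+\ell}$ have covariances $W_h$ and $W_\ell$, and cross-covariance $W_h(A^{\ell-h})^\top$. Hence each response is Gaussian, with a mean that is affine in $(x_t,x_{t+\ell})$ and has coefficient $B$ on $x_t$, and with a common covariance $\Sigma'\preceq W_h$.

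We thus have a Gaussian regression with a fixed $q\times(2d+1)$ design matrix $\Phi$, which has full rank almost surely. By classical theory \cite[Chap.~8]{anderson}, $\hat B$ is conditionally Gaussian with mean $B$, and is conditionally independent of $E$. The matrix $E$ is Wishart with scale $\Sigma'$ and $q-2d-1=d+4$ degrees of freedom. The conditional mean of $\|\hat B-B\|_F^2$ is $\tr\Sigma'$ times the sum of the $d$ diagonal entries of $(\Phi^\top\Phi)^{-1}$ that belong to $x_t$.

To bound these entries, note that given $\cF_s$, the later observations form a Gaussian vector whose precision matrix has norm at most $\delta^{-2}:=(1+\|A\|)^2\|\Sigma^{-1}\|$. The entries in the non-constant columns of $\Phi$ are distinct coordinates of this vector. These columns therefore have the law of $\Phi'+\delta\Phi''$, where $\Phi''$ has independent standard Gaussian entries and is independent of $\Phi'$.

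A diagonal entry of $(\Phi^\top\Phi)^{-1}$ is the inverse squared distance from one column to the span of the other $2d$ columns. Given $\Phi'$ and those columns, the squared distance is $\delta^2$ times a non-central $\chi^2$ variable with $q-2d=d+5$ degrees of freedom. Its reciprocal has mean at most $\delta^{-2}/(d+3)$. Summing over $d$ columns proves the second moment bound, and with it the integrability needed for $\E[\hat B\,|\,\cF_s]=B$.

For $h=1$ and $\ell=2$, completing the square in $x_{t+1}$ gives $\Sigma'=K_0^{-1}$ and $B=K_0^{-1}K_1$. A $d\times d$ Wishart matrix with scale $K_0^{-1}$ and $\nu$ degrees of freedom has an inverse with mean $K_0/(\nu-d-1)$, and with finite second moments that are quadratic in $K_0$, provided $\nu>d+3$ \cite{vonrosen}. Here $\nu=d+4$. The remaining claims follow from the conditional independence of $E$ and $\hat B$.
\end{proof}

\end{document}
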